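# Exact Stepsize Limits for the Split-Douglas-Rachford Algorithm with Multistep Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split-Douglas-Rachford (SDR) algorithm solves primal-dual monotone inclusions when its stepsize operators satisfy $\|\Sigma^{1/2}LY^{1/2}\|^2<4/3$, and this bound is tight. We show that $4/3$ is the first term of a sequence of sharp constants. Keep the two resolvent steps of SDR, and let the extrapolation use $m\ge1$ earlier iterates with constant weights. Weights that give weak convergence on every solvable maximal monotone inclusion with $\|\Sigma^{1/2}LY^{1/2}\|^2\le\gamma$ exist if and only if
$$\gamma<\Gamma_m=\frac{4}{(m+2)^2}\cot^2\frac{\pi}{2(m+2)}.$$
These constants increase from $4/3$ to $16/\pi^2$. We give optimal weights explicitly and prove an $o(1/k)$ rate for the squared residual of the last iterate on the whole range. We then give an exact formula for the limit over all stable linear extrapolation rules, for every strictly dissipative linear rule for the proximal centers and every fixed delay. With the usual centers, parallel updates have the limit $4/\pi^2$, and a delay $d$ gives a limit of order $d^{-4}$. The impossibility results concern general monotone operators and stationary schemes in which $L$ and $L^*$ act only on combinations of resolvent outputs.

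**AMS subject classifications:** 47H05, 65K15, 90C25, 42A05

**Key words:** Primal-dual monotone inclusion, split-Douglas-Rachford algorithm, multistep extrapolation, stepsize barrier, last-iterate rate.

## 1. Introduction

Let $A$ and $B$ be maximal monotone operators on real Hilbert spaces $\mathcal H$ and $\mathcal G$, and let $L:\mathcal H\to\mathcal G$ be bounded and linear. We consider the problem
$$\text{find }(x,u)\quad\text{such that}\quad 0\in Ax+L^*u,\qquad 0\in B^{-1}u-Lx, \tag{1.1}$$
whose solution set $\mathbf Z$ is always assumed nonempty. It covers bilinearly coupled convex-concave saddle point problems, as well as variational inequalities and equilibrium problems that have no objective function.

Let $Y$ and $\Sigma$ be bounded, self-adjoint and strongly monotone. After a change of the dual variable, the SDR algorithm of Briceño-Arias and Roldán [3] reads
$$\begin{cases}x_{k+1}=J_{YA}(x_k-YL^*u_k),\\ u_{k+1}=J_{\Sigma B^{-1}}\big(u_k+\Sigma L(2x_{k+1}-x_k)\big).\end{cases} \tag{1.2}$$
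This is the preconditioned form of the method of Chambolle and Pock [4], Condat [6] and Vũ [20]. Its convergence was proved in [3] for $\|\Sigma^{1/2}LY^{1/2}\|^2\le1$. For convex problems the bound was raised to $4/3$, first with a linear dual function [10] and then in general [12, 13]. Wang, Cai and Chen [21] established the bound $4/3$ for (1.1) and showed that it is tight for (1.2). They also proved an $o(1/k)$ residual rate under the older bound $1$.

Larger stepsizes have been obtained by changing the problem class or by relaxing the iteration. For subdifferentials, Banert, Upadhyaya and Giselsson [1] and Upadhyaya [17] exceed $4/3$ with the extrapolation $x_{k+1}+\theta(x_{k+1}-x_k)$, $\theta<1$. This rule fails for general monotone operators (Remark 3.2). For (1.1), Chang, Yang, Bai and Cao [5] obtain the bound $(2-\theta)(2-\eta)$ for a method with a correction step and relaxation parameters $\theta,\eta$. Their bound exceeds $1$ only under under-relaxation.

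**Motivation and our contribution.** Tightness for (1.2) leaves open whether $4/3$ is a limit of the two proximal steps or only of the rule $2x_{k+1}-x_k$. To decide this, consider
$$\begin{cases}x_{k+1}=J_{YA}\Big(x_k-YL^*\sum_{j=0}^{m_1}\beta_ju_{k-j}\Big),\\[1mm] u_{k+1}=J_{\Sigma B^{-1}}\Big(u_k+\Sigma L\sum_{j=0}^{m_2}\theta_jx_{k+1-j}\Big),\end{cases} \tag{1.3}$$
with constant real weights satisfying $\sum\beta_j=\sum\theta_j=1$. We call $m=m_1+m_2$ the *memory*. Each iteration uses the same resolvents and operator products as SDR, which has memory one. Put
$$\Gamma_m=\frac{4}{(m+2)^2}\cot^2\frac{\pi}{2(m+2)},\qquad m\ge1. \tag{1.4}$$
Our results are as follows.

1. An explicit scheme of memory $m$ converges weakly for every problem (1.1) with $\|\Sigma^{1/2}LY^{1/2}\|^2<\Gamma_m$. The squared residual of its last iterate is $o(1/k)$ (Theorem 3.2).
2. No scheme (1.3) of memory at most $m$ converges for all problems and starting values at the value $\Gamma_m$. Above this value, each such scheme has an unbounded run on a linear, strongly monotone problem with $\mathcal H=\mathcal G=\mathbb R^2$ (Theorem 3.3).
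3. For all linear center rules satisfying the dissipativity condition (2.2), and every fixed delay, we determine the exact limit over all stable rational extrapolation rules (Theorem 4.1). This covers relaxation, moderate inertia and parallel updates. For the centers of (1.3) the limit is $16/\pi^2$.

For example, replacing $2x_{k+1}-x_k$ in (1.2) by
$$2x_{k+1}-x_k-\big(\tfrac32-\sqrt2\big)(x_{k+1}-2x_k+x_{k-1})$$
raises the bound to $\Gamma_2=(3+2\sqrt2)/4$. Table 1 compares the conditions.

**Table 1.** Conditions on $\|\Sigma^{1/2}LY^{1/2}\|^2$ for unrelaxed methods.

| Method | Operators | Condition | Shown optimal for |
|---|---|---|---|
| SDR [3] | maximal monotone | $\le1$ | |
| [12, 13] | subdifferentials | $<4/3$ | (1.2) |
| [1], $\theta>1/2$, scalar steps | subdifferentials | $<4/(1+2\theta)$ | the given $\theta$ |
| SDR [21] | maximal monotone | $<4/3$ | (1.2) |
| **Algorithm 3.1** | **maximal monotone** | $\boldsymbol{<\Gamma_m}$ | **all schemes (1.3) of memory $m$** |

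The limits do not cover time-dependent or adaptive weights. Nor do they cover methods such as [5], which feed an output of $L$ directly into $L^*$.

Our convergence proof uses multipliers in the sense of Zames and Falb [23] and Willems and Brockett [22]. Related uses appear in the analysis of optimization methods [11, 18] and of linear multistep methods [7, 16]. The number $\sqrt{\Gamma_m}$ and the polynomial $T$ in Lemma 3.1 also occur in the classical problem of maximizing the first coefficient of a bounded trigonometric polynomial; see [15], and compare [19]. To our knowledge, the optimal weights and the matching limits are new.

Section 2 sets up a general scheme and proves two estimates. Section 3 treats finite memory. Section 4 treats general centers and delays, and Section 5 concludes.

## 2. Notations and preliminaries

We write $J_A=(Id+A)^{-1}$, $z=(x,u)$, $\mathbf Mz=Ax\times B^{-1}u$ and $\mathbf Sz=(L^*u,-Lx)$. The operator $\mathbf M+\mathbf S$ is maximal monotone and its zero set is $\mathbf Z$; see [2].

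A *filter* is a real rational function $\psi(w)=\sum_{j\ge0}\psi_jw^j$ without poles in $|w|\le1$. Its coefficients decay geometrically, and it acts on sequences by $(\psi x)_k=\sum_j\psi_jx_{k-j}$. Thus $w$ is the backward shift and $\Delta=1-w$ is the difference operator. On the unit circle we use
$$w=e^{i\omega}=\zeta^2,\qquad \zeta=e^{i\phi},\qquad y=1-\cos\omega=2\sin^2\phi=\tfrac12|1-w|^2.$$
By the Fejér-Riesz theorem, a nonnegative cosine polynomial of degree $n$ equals $|V(w)|^2$ for a real polynomial $V$ of degree $n$ without zeros in $|w|<1$. In the same way, a nonnegative even rational function on the circle without poles there is the squared modulus of a filter without zeros in $|w|<1$.

All algorithms below have the form
$$\begin{cases}x_k=J_{YA}\big((c_1x)_k-YL^*(b_1u)_k\big),\\ u_k=J_{\Sigma B^{-1}}\big((c_2u)_k+\Sigma L(b_2x)_k\big),\end{cases}\qquad k\ge1, \tag{2.1}$$
started from a bounded history $(z_k)_{k\le0}$. The *centers* $c_i$ and the *extrapolators* $b_i$ are filters with
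$$c_i(1)=b_i(1)=1,\qquad c_i(0)=0,\qquad b_1(0)b_2(0)=0.$$
The last two conditions make the recursion explicit. Put $\alpha_i=1-c_i$. We assume throughout that the centers are *strictly dissipative*: for some $\epsilon_0>0$,
$$\operatorname{Re}\alpha_i\ge\epsilon_0y\quad\text{on }|w|=1,\qquad i=1,2. \tag{2.2}$$
We write
$$\Xi=\sqrt{\operatorname{Re}\alpha_1\operatorname{Re}\alpha_2},\qquad \rho_i=-1/\alpha_i'(1).$$
The minimum principle gives $\operatorname{Re}\alpha_i\ge\epsilon_0\operatorname{Re}(1-w)$ in the disc, so $\rho_i>0$. Scheme (1.3) has $c_1=c_2=w$, $b_1=w\sum\beta_jw^j$, $b_2=\sum\theta_jw^j$ and $\Xi=y$.

**Definition 2.1.** Scheme (2.1) is *$\gamma$-convergent* if $z_k$ converges weakly to a point of $\mathbf Z$ for every problem (1.1), all $\Sigma,Y$ with $\|\Sigma^{1/2}LY^{1/2}\|^2\le\gamma$, and every bounded history.

The variables $Y^{-1/2}x$ and $\Sigma^{-1/2}u$ follow (2.1) with identity stepsizes and the data $Y^{1/2}AY^{1/2}$, $\Sigma^{1/2}B^{-1}\Sigma^{1/2}$ and $\Sigma^{1/2}LY^{1/2}$. We therefore take $Y=Id$ and $\Sigma=Id$ in the proofs, and measure all norms in these variables. The letter $C$ denotes constants that are independent of the problem and of the iteration index.

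**Lemma 2.1.** *Let $\mathcal A(w)=\sum_{j\ge0}A_jw^j$ have operator coefficients with $\|A_j\|\le C\lambda^j$, $0<\lambda<1$. Suppose that its Hermitian part satisfies $\operatorname{Re}\mathcal A\succeq c|1-w|^2Id$ on the circle, with $c>0$. Let $v_k=0$ for $k\le0$, and let $p\ge0$, $W\ge0$ and $\sigma_k\ge0$ satisfy*
$$\sum_{k=p+1}^n\big(\langle(\mathcal Av)_k-e_k,v_k\rangle+\sigma_k\big)\le W\qquad\text{for all }n>p.$$
*Put $\eta_p=\sum_{k>p}\|e_k\|+\sum_{i\le p}\lambda^{p-i}\|v_i\|$. Then*
$$\sup_{n>p}\|v_n\|^2+\sum_{k>p+1}\|\Delta v_k\|^2+\sum_{k>p}\sigma_k\le C(W+\eta_p^2).$$

*Proof.* Let $\tilde v$ agree with $v$ for $p<k\le n$ and vanish elsewhere. Parseval's identity gives
$$\sum_k\langle(\mathcal A\tilde v)_k,\tilde v_k\rangle\ge c\sum_k\|\Delta\tilde v_k\|^2\ge c\|v_n\|^2+c\sum_{k=p+2}^n\|\Delta v_k\|^2.$$
For $p<k\le n$ we have $\|(\mathcal Av-\mathcal A\tilde v)_k\|\le C\sum_{i\le p}\lambda^{k-i}\|v_i\|$. With $M_n=\max_{p<k\le n}\|v_k\|$, it follows that
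$$c\|v_n\|^2+c\sum_{k=p+2}^n\|\Delta v_k\|^2+\sum_{k=p+1}^n\sigma_k\le W+C\eta_pM_n.$$
The right side is nondecreasing in $n$, so $cM_n^2\le W+C\eta_pM_n$. Hence $M_n^2\le C(W+\eta_p^2)$, and the claim follows. □

The next lemma is a finite-horizon multiplier inequality. The sign pattern in its proof is that of the Wiener-Hopf factorization of a random walk [9].

**Lemma 2.2.** *Let $\nu=\nu_0+\sum_{l\ge1}\nu_l(1-\cos l\omega)$ be a nonzero rational function of $w$ without poles on the circle, with all $\nu_l\ge0$. Write $\nu=|\psi|^2$, where $\psi$ is a filter without zeros in $|w|<1$ and $\psi(0)>0$. Let the pairs $(x_k,s_k)$ lie in the graph of a monotone operator and equal $(0,0)$ for $k\le0$. Then there are numbers $W_p\ge0$, with $W_0=0$, such that*
$$\sum_{k=p+1}^n\langle(\psi s)_k,(\psi x)_k\rangle\ge\nu_0\sum_{k=p+1}^n\langle s_k,x_k\rangle-W_p\qquad(0\le p<n).$$
*If $\nu_0=0$, then also $\sum_pW_p\le C\sum_k(\|\Delta s_k\|^2+\|\Delta x_k\|^2)$.*

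*Proof.* After scaling, $\psi=1-\sum_{j\ge1}\pi_jw^j$. We first show that $\pi_j\ge0$.

Suppose that $\nu_0>0$. Then $\nu$ is a positive multiple of $1-\varphi$, where $\varphi$ has nonnegative Fourier coefficients with sum less than one. Expanding $-\log(1-\varphi)$ shows that $-\log\psi$ has nonnegative Taylor coefficients, and hence so does $1/\psi$. The Fourier coefficients of $\nu$ of positive order are nonpositive. The identity $\psi=\nu/\overline\psi$ on the circle therefore gives $\pi_j\ge0$. If $\nu_0=0$, apply this to $\nu+\epsilon$. The corresponding factors converge locally uniformly in the disc, because $\log(\nu+\epsilon)\to\log\nu$ in $L^1$.

Put $\pi_*=1-\sum\pi_j=\psi(1)\ge0$, so that $\pi_*^2=\nu_0$. The $l$th Fourier coefficient of $|\psi|^2$ is nonpositive, which means
$$\sum_{i\ge1}\pi_i\pi_{i+l}\le\pi_l\qquad(l\ge1). \tag{2.3}$$
Define the nonnegative numbers
$$Q_k=\langle s_k,x_k\rangle,\qquad Q_{k,l}=\langle s_k-s_{k-l},x_k-x_{k-l}\rangle,\qquad B_{k,i}=\pi_i\Big(\pi_*Q_k+\sum_{l\ge1}\pi_{i+l}Q_{k,l}\Big).$$
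Give weight $\pi_j$ to the pair $(x_{k-j},s_{k-j})$ and weight $\pi_*$ to $(0,0)$. The bias-variance identity for these weights, followed by (2.3), yields
$$\langle(\psi s)_k,(\psi x)_k\rangle=\pi_*Q_k+\sum_l\pi_lQ_{k,l}-\sum_iB_{k-i,i}\ \ge\ \nu_0Q_k+\sum_i(B_{k,i}-B_{k-i,i}).$$
Summation proves the inequality with $W_p=\sum_{i\ge1}\sum_{k=p-i+1}^pB_{k,i}$, and $W_0=0$.

If $\nu_0=0$, then $\sum_pW_p\le\sum_{i,l}i\pi_i\pi_{i+l}\sum_kQ_{k,l}$. The last assertion now follows from $\sum_kQ_{k,l}\le l^2\|\Delta s\|_{\ell^2}\|\Delta x\|_{\ell^2}$ and the geometric decay of $\pi_j$. □

## 3. Algorithm, convergence analysis and rates

Fix $m\ge1$ and put $N=m+2$. For odd integers $n$ define
$$a_n=\cot\frac{n\pi}{2N},\qquad h_n=\frac{2a_n-a_{n-2}-a_{n+2}}{N},$$
and for positive odd $n$ define
$$t_n=\begin{cases}\big((2N-n)a_n+a_1\big)/N^2,&n\le2N-1,\\0,&n>2N-1.\end{cases}$$
Note that $t_{2N-1}=0$ and $\sqrt{\Gamma_m}=2a_1/N$. Finally, set
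$$\tilde q_l=\sum_{n=1,3,5,\dots}h_nt_{n+2l}\qquad(l\ge1). \tag{3.1}$$
This sum is finite, and it vanishes for $l>m$.

**Algorithm 3.1** (SDR with optimal extrapolation of memory $m$). Given $u_0$ and $x_{1-m},\dots,x_0$, compute for $k\ge0$
$$\begin{aligned}x_{k+1}&=J_{YA}(x_k-YL^*u_k),\\ \bar x_{k+1}&=2x_{k+1}-x_k-\sum_{l=2}^m\frac{\tilde q_l}{\Gamma_m}\,(x_{k+3-l}-2x_{k+2-l}+x_{k+1-l}),\\ u_{k+1}&=J_{\Sigma B^{-1}}(u_k+\Sigma L\bar x_{k+1}).\end{aligned}$$

**Table 2.** The first instances of Algorithm 3.1. Decimals are rounded.

| $m$ | $\Gamma_m$ | $\tilde q_l/\Gamma_m$ for $l=2,\dots,m$ |
|---|---|---|
| 1 | $4/3$ | none (SDR) |
| 2 | $(3+2\sqrt2)/4\approx1.4571$ | $3/2-\sqrt2$ |
| 3 | $4(5+2\sqrt5)/25\approx1.5155$ | $0.1305,\ 0.0403$ |
| 4 | $(7+4\sqrt3)/9\approx1.5476$ | $0.1563,\ 0.0686,\ 0.0223$ |

### 3.1. A criterion for convergence and for the rate

**Theorem 3.1.** *Suppose that there are $\vartheta\in(0,1)$ and a cosine polynomial $\mu=1+\sum_l\mu_l(1-\cos l\omega)$, with all $\mu_l\ge0$, such that*
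$$\gamma\,|\mu b_1-\overline{b_2}|^2\le4\vartheta^2\mu\,\Xi^2\qquad\text{on }|w|=1. \tag{3.2}$$
*Then (2.1) is $\gamma$-convergent. Moreover, for every run covered by Definition 2.1, every $z^*\in\mathbf Z$, and $R=\sup_{k\le0}\|z_k-z^*\|$,*
$$\|z_k-z_{k-1}\|^2+\operatorname{dist}^2\big(0,(\mathbf M+\mathbf S)z_k\big)\le\frac{CR^2}{k}, \tag{3.3}$$
*and the left side is $o(1/k)$.*

*Proof.* Since $c_i(1)=b_i(1)=1$, we may translate the graphs so that $z^*=0$ and $0\in\mathbf M0$. Replace the history by zero and collect its effect in a forcing term. The scheme becomes
$$s=-\mathcal A_0z+e,\qquad s_k\in\mathbf Mz_k,\qquad \mathcal A_0=\begin{pmatrix}\alpha_1&b_1L^*\\-b_2L&\alpha_2\end{pmatrix}.$$
Here $z_k=s_k=e_k=0$ for $k\le0$, and $\|e_k\|\le CR\lambda^k$ for some $\lambda<1$.

Write $\mu=|\kappa|^2$, where $\kappa(0)>0$ and $\kappa$ has no zeros in the closed disc. Put $D=\operatorname{diag}(\kappa,1)$, $v=Dz$ and $\mathcal A=D\mathcal A_0D^{-1}$. Then
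$$Ds=-\mathcal Av+De. \tag{3.4}$$
The upper right block of $\operatorname{Re}\mathcal A$ is $\frac12(\kappa b_1-\overline{b_2}/\overline\kappa)L^*$. By (3.2), its norm is at most $\vartheta\Xi$. Hence
$$\operatorname{Re}\mathcal A\succeq(1-\vartheta)\operatorname{diag}(\operatorname{Re}\alpha_1,\operatorname{Re}\alpha_2)\succeq(1-\vartheta)\epsilon_0y\,Id,$$
so $\mathcal A$ satisfies the hypothesis of Lemma 2.1.

*Step 1: summability.* Apply Lemma 2.2 to $A$ with $\nu=\mu$, and use the monotonicity of $B^{-1}$. This gives
$$\sum_{k=1}^n\langle(Ds)_k,v_k\rangle\ge\sum_{k=1}^n\langle s_k,z_k\rangle.$$
By (3.4), Lemma 2.1 applies with $p=0$, $W=0$ and $\sigma_k=\langle s_k,z_k\rangle\ge0$. Since $1/\kappa$ is a filter, we obtain
$$\sup_k\|z_k\|^2+\sum_k\|\Delta z_k\|^2+\sum_k\langle s_k,z_k\rangle\le CR^2. \tag{3.5}$$
It follows that $\sum_k\|\Delta s_k\|^2\le CR^2$ as well.

*Step 2: the last iterate.* By the Neumann series, each of $1/\mu$ and $1/(1+y)$ has nonnegative Fourier coefficients with sum one. Therefore both functions
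$$\nu=1-\frac1{\mu(1+y)},\qquad \mu\nu=(\mu-1)+\Big(1-\frac1{1+y}\Big)$$
have the form required in Lemma 2.2, with $\nu_0=0$. The only zero of $\nu$ on the circle is a double zero at $w=1$. Its factor is thus $\psi=(1-w)\tilde\psi$, where $\tilde\psi$ and $1/\tilde\psi$ are filters. The factor of $\mu\nu$ is $\kappa\psi$.

Put $v'=\psi v=\tilde\psi D\Delta z$. By (3.5), $\|v'\|_{\ell^2}\le CR$. Apply Lemma 2.2 to $A$ with $\mu\nu$ and to $B^{-1}$ with $\nu$. Filtering (3.4) by $\psi$ then gives
$$\sum_{k=p+1}^n\langle(\mathcal Av')_k-(\psi De)_k,v_k'\rangle\le W_p,\qquad \sum_pW_p\le CR^2.$$
Lemma 2.1 yields $\|v_n'\|^2\le C(W_p+\eta_p^2)$ for every $p<n$. Young's convolution inequality gives $\sum_p\eta_p^2\le CR^2$. Averaging over $p$, as in the summable sequence lemma of [8], we obtain
$$n\|v_n'\|^2\le C\sum_{p=\lfloor n/2\rfloor}^{n-1}(W_p+\eta_p^2).$$
The right side is at most $CR^2$ and tends to zero. These two bounds are preserved by filters, so they also hold for $\Delta z=(\tilde\psi D)^{-1}v'$.

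Since $\mathcal A_0(1)=\mathbf S$, we can write $\mathcal A_0-\mathbf S=(1-w)\mathcal Q$, where the coefficients of $\mathcal Q$ decay geometrically. Then
$$r_k:=s_k+\mathbf Sz_k=-(\mathcal Q\Delta z)_k+e_k\in(\mathbf M+\mathbf S)z_k. \tag{3.6}$$
This proves (3.3) and the $o(1/k)$ rate.

*Step 3: weak convergence.* The sequence $z_k$ is bounded and $r_k\to0$. By maximal monotonicity, every weak cluster point lies in $\mathbf Z$.

Let $z',z''$ be two such points and put $\xi=z'-z''=(\xi_x,\xi_u)$. The residual $r_k$ does not depend on the solution used for the translation. As $\mathbf S$ is skew, (3.5) shows that $\langle r_k,z_k-z'\rangle$ and $\langle r_k,z_k-z''\rangle$ are summable. Hence so is $\langle r_k,\xi\rangle$.

Summing (3.6) and using $\Delta z_k\to0$, we see that $\sum_{k\le n}r_k+\mathcal Q(1)z_n$ converges strongly. Thus $\langle\mathcal Q(1)z_n,\xi\rangle$ converges, and consequently $\langle\mathcal Q(1)\xi,\xi\rangle=0$.

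Monotonicity of $A$ at the two solutions gives $\langle L\xi_x,\xi_u\rangle\le0$, and monotonicity of $B^{-1}$ gives the reverse inequality. The off-diagonal blocks of $\mathcal Q(1)$ are scalar multiples of $L^*$ and $L$, so they contribute nothing. Therefore
$$0=\langle\mathcal Q(1)\xi,\xi\rangle=\|\xi_x\|^2/\rho_1+\|\xi_u\|^2/\rho_2,$$
and $z'=z''$. □

### 3.2. Convergence of Algorithm 3.1

We now construct a multiplier for Algorithm 3.1. Put $\phi_j=j\pi/N$ for $1\le j\le N-1$. A geometric sum gives
$$\sum_{j=1}^{N-1}\sin n\phi_j=\begin{cases}a_n,&n\text{ odd},\\0,&n\text{ even}.\end{cases} \tag{3.7}$$

**Lemma 3.1.** *The sine polynomial $T(\phi)=\sum_{n\text{ odd}}t_n\sin n\phi$ has degree at most $2N-3$. It satisfies $T(\phi_j)=1$ and $T'(\phi_j)=0$ for all $j$, and $0\le T\le1$ on $[0,\pi]$.*

*Proof.* Consider the normalized Fejér kernel
$$K(\phi)=\Big(\frac{\sin N\phi}{2N\sin(\phi/2)}\Big)^2=\frac1{2N}\sum_{|n|<2N}\Big(1-\frac{|n|}{2N}\Big)e^{in\phi}.$$
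Comparing coefficients by means of (3.7) gives
$$T(\phi)=\sum_{j=1}^{N-1}\big(K(\phi-\phi_j)-K(\phi+\phi_j)\big)+\frac{a_1}{N^2}\frac{\sin^2N\phi}{\sin\phi}.$$
This proves the interpolation conditions. Each summand is nonnegative on $[0,\pi]$, because $\sin^2\frac{\phi+\phi_j}2-\sin^2\frac{\phi-\phi_j}2=\sin\phi\sin\phi_j\ge0$. Hence $T\ge0$ there.

The derivative $T'$ is a nonzero polynomial of degree at most $2N-3$ in $\cos\phi$. It vanishes at the $N-1$ nodes and, by Rolle's theorem, at $N-2$ points between them. These are therefore all its zeros in $[0,\pi]$, and they are simple. Since $T(0)=0<T(\phi_1)$, the local maxima of $T$ are exactly the nodes. Thus $T\le1$. □

**Lemma 3.2.** *Let $b_2$ be the extrapolator of Algorithm 3.1. Put $G=\Gamma_mwb_2$ and, on the circle, $\hat\mu=\operatorname{Re}G+2y^2$. Then:*

(i) $|\hat\mu-G|^2\le4y^2\hat\mu$ *on the circle;*

(ii) $\hat\mu=\Gamma_m+\sum_{l=1}^{m+1}\hat\mu_l(1-\cos l\omega)$ *with all $\hat\mu_l\ge0$.*

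*Proof.* (i) We regard trigonometric expressions as rational functions of $\zeta$. Define
$$h=\frac2N\sum_{j=1}^{N-1}\frac{\sin^3\phi_j}{\cos\phi-\cos\phi_j}.$$
For $|\zeta|<1$ we have $\sin\phi_j/(\cos\phi-\cos\phi_j)=2\sum_{n\ge1}\zeta^n\sin n\phi_j$. Together with (3.7), this gives
$$h=\sum_{n=1,3,5,\dots}h_n\zeta^n.$$
At $\phi=0$, the value of $h$ is $\frac2N\sum_j\sin\phi_j(1+\cos\phi_j)=\sqrt{\Gamma_m}$. As a function of $\phi$, it has a simple pole at $\phi_j$ with residue $-y(\phi_j)/N$.

Set
$$q=y\cot N\phi+hT,\qquad f=h^2(1-T^2).$$
Both are even in $\zeta$, hence rational in $w$, and both are regular at $w=1$. By Lemma 3.1, their singularities at the points $\phi_j$ are removable. So they are Laurent polynomials in $w$. On the circle they are real, $q$ is odd in $\phi$, and $f$ is even and nonnegative.

As $w\to0$, we have
$$y\cot N\phi=\frac{i}{2w}+O(1),\qquad hT=-\frac1{2i}\sum_{l=1}^m\tilde q_lw^{-l}+O(1).$$
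The negative powers determine $q$, and so
$$q=\sum_{l=1}^mq_l\sin l\omega,\qquad q_1=1+\tilde q_1,\qquad q_l=\tilde q_l\quad(l\ge2).$$

Consider the Laurent polynomial $\widetilde G=(q+iy)^2+f$, whose coefficients are real. Put
$$E=y(\cot N\phi+i)=\frac{2iy\,w^N}{w^N-1}.$$
Then $q+iy=E+hT$, and therefore
$$\widetilde G=E^2+2EhT+h^2.$$
As $w\to0$ we have $E=O(w^{m+1})$, $hT=O(w^{-m})$ and $h^2=O(w)$. Hence $\widetilde G=\sum_{l\ge1}g_lw^l$ is a polynomial that vanishes at zero.

On the circle, $\operatorname{Im}\widetilde G=2yq$. With $q_0=0$, this gives
$$g_l=2q_l-q_{l-1}-q_{l+1},\qquad\text{that is,}\qquad \widetilde G=q_1-(1-w)^2\sum_{l=1}^mq_lw^{l-1}.$$
At $w=1$ we find $q_1=\widetilde G(1)=f|_{\phi=0}=\Gamma_m$. Comparison with Algorithm 3.1 now shows that $\widetilde G=G$. Consequently $\hat\mu=q^2+y^2+f$, and
$$|\hat\mu-G|^2=4y^2(y^2+q^2)\le4y^2\hat\mu.$$

(ii) We have $2y^2=3-4\cos\omega+\cos2\omega$, and $\hat\mu=\Gamma_m$ at $\omega=0$. Hence
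$$\hat\mu_1=4-2\Gamma_m+\tilde q_2,\qquad \hat\mu_l=\tilde q_{l-1}-2\tilde q_l+\tilde q_{l+1}\quad(l\ge2).$$
For odd $n\ge3$ put $\delta_n=t_{n-2}-2t_n+t_{n+2}$. We claim that $\delta_n$ is nonincreasing.

For odd $1\le n\le2N+1$ we have $t_n=\chi(2N-n)$, where
$$\chi(r)=\frac1{N^2}\Big(a_1-r\cot\frac{r\pi}{2N}\Big),\qquad|r|<2N.$$
Apart from its constant term, the Taylor series of $\chi$ consists of even powers with positive coefficients. Thus $\chi(r+2)-2\chi(r)+\chi(r-2)$ is nonnegative and nondecreasing for $1\le r\le2N-3$. Since $\delta_n=0$ for $n\ge2N+1$, the claim follows.

Next, $|a_n|\le a_1$ for all odd $n$, so
$$H_n:=h_1+h_3+\dots+h_n=\frac{2a_1+a_n-a_{n+2}}N\ge0.$$
Summation by parts in (3.1) gives, for $l\ge2$,
$$\hat\mu_l=\sum_{n=1,3,\dots}h_n\delta_{n+2l}=\sum_{n=1,3,\dots}H_n(\delta_{n+2l}-\delta_{n+2l+2})\ge0.$$
The sequence $\tilde q_l$ is thus convex and eventually zero, hence nonnegative. As $\Gamma_m<16/\pi^2<2$, we also get $\hat\mu_1>0$. □

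**Theorem 3.2.** *Let $m\ge1$ and $0<\gamma<\Gamma_m$. Then Algorithm 3.1 is $\gamma$-convergent. It satisfies (3.3) with a constant depending only on $m$ and $\gamma$, and the left side of (3.3) is $o(1/k)$.*

*Proof.* Here $b_1=w$ and $\Xi=y$. By Lemma 3.2, the function $\mu=\hat\mu/\Gamma_m$ has the form required in Theorem 3.1, and
$$|\mu b_1-\overline{b_2}|^2=\frac{|\hat\mu-G|^2}{\Gamma_m^2}\le\frac{4\mu y^2}{\Gamma_m}.$$
Thus (3.2) holds with $\vartheta^2=\gamma/\Gamma_m$. □

**Remark 3.1.** For $m=1$, this recovers [21, Theorem 3.1]. It also extends the rate in [21, Theorem 3.2] from the range $\gamma\le1$ to $\gamma<4/3$.

### 3.3. Tightness over all extrapolation rules

The quantity $|\operatorname{Im}\sqrt G|=\sqrt{(|G|-\operatorname{Re}G)/2}$ does not depend on the choice of square root.

**Lemma 3.3.** *Consider any scheme (2.1), and put $G=\gamma b_1b_2$. Suppose that $|\operatorname{Im}\sqrt G|\ge\Xi$ at a point $w_0\ne1$ of the circle. Then the scheme is not $\gamma$-convergent.*

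*If the inequality is strict, then some run with constant history is unbounded, on a problem with $\mathcal H=\mathcal G=\mathbb R^2$, $\|L\|^2=\gamma$, and strongly monotone linear operators $A$ and $B$.*

*Proof.* Evaluate all functions at $w_0$, where $\Xi>0$. Choose $\xi$ with $\xi^2=-G$ and $\operatorname{Re}\xi\ge\Xi$. Put
$$\tau=\sqrt{\operatorname{Re}\alpha_1/\operatorname{Re}\alpha_2},\qquad p_1=\tau\xi-\alpha_1,\qquad p_2=\xi/\tau-\alpha_2.$$
Then $\operatorname{Re}p_i\ge0$. Identify $\mathbb R^2$ with $\mathbb C$, and let $A$, $B^{-1}$ and $L$ be multiplication by $p_1$, $p_2$ and $\sqrt\gamma$. This is an instance of (1.1) with $0\in\mathbf Z$. The scheme reads $(\mathcal Nz)_k=0$, where
$$\mathcal N(w)=\begin{pmatrix}\alpha_1(w)+p_1&\sqrt\gamma\,b_1(w)\\-\sqrt\gamma\,b_2(w)&\alpha_2(w)+p_2\end{pmatrix},\qquad\det\mathcal N(w_0)=\xi^2+G(w_0)=0.$$
If $v\ne0$ is a null vector of $\mathcal N(w_0)$, then $z_k=w_0^{-k}v$ is a run with bounded history that does not converge.

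A strict inequality persists at a nearby point $w_0\ne0$ of the open disc. Repeat the construction there. Now $\operatorname{Re}p_i>0$, so $\det\mathcal N(1)=p_1p_2+\gamma\ne0$. For the constant history $z_0$, the series $X(w)=\sum_{k\ge1}(z_k-z_0)w^k$ satisfies
$$\mathcal N(w)X(w)=-\frac{w}{1-w}\,\mathcal N(1)z_0.$$
If all these runs were bounded, we could evaluate this identity at $w_0$ for every $z_0\in\mathbb C^2$. The singular matrix $\mathcal N(w_0)$ would then be surjective, which is impossible. □

**Theorem 3.3.** *Let $m\ge1$. If $\gamma\ge\Gamma_m$, no scheme (1.3) of memory at most $m$ is $\gamma$-convergent. If $\gamma>\Gamma_m$, every such scheme has an unbounded run of the kind described in Lemma 3.3.*

*Proof.* The real polynomial $G=\gamma b_1b_2$ has degree at most $N-1$, with $G(0)=0$ and $G(1)=\gamma$. Suppose that
$$|G|-\operatorname{Re}G\le2y^2\qquad\text{on }|w|=1. \tag{3.8}$$
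By Lemma 3.3, it suffices to prove that (3.8) implies $\gamma\le\Gamma_m$, and that it implies $\gamma<\Gamma_m$ if it is strict for all $w\ne1$.

From (3.8) we get $(\operatorname{Im}G)^2=O(\omega^4)$ as $\omega\to0$. Hence
$$G'(1)=0. \tag{3.9}$$
Define
$$F=2y^2+\operatorname{Re}\big((1-w^{-N})G\big)\ \ge\ 2y^2+\operatorname{Re}G-|G|\ \ge\ 0.$$
Since $G(0)=0$ and $N\ge3$, this is a cosine polynomial in $\omega$ of degree at most $N-1$. It vanishes at $\omega=0$. Thus $\Phi=F/y$ is a nonnegative cosine polynomial of degree at most $N-2$.

By (3.9), $F=\gamma(1-\cos N\omega)+O(\omega^3)$. At the other $N$th roots of unity, $F=2y^2$. Therefore
$$\Phi(0)=\gamma N^2,\qquad\Phi(2\phi_j)=4\sin^2\phi_j\quad(1\le j\le N-1).$$
Write $\Phi=|V|^2$ with $\deg V\le N-2$. The polynomial $wV(w)$ contains only the powers $1,\dots,N-1$, so its values at the $N$th roots of unity sum to zero. The triangle inequality and (3.7) give
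$$N\sqrt\gamma=|V(1)|\le\sum_{j=1}^{N-1}|V(e^{2i\phi_j})|=2\sum_{j=1}^{N-1}\sin\phi_j=N\sqrt{\Gamma_m}.$$

If (3.8) is strict for $w\ne1$, then $\Phi>0$ on the whole circle. The same argument, applied to $\Phi-\epsilon y$ for small $\epsilon>0$, gives $\gamma<\Gamma_m$. □

**Remark 3.2.** For the rule $x_{k+1}+\theta(x_{k+1}-x_k)$ we have $G'(1)=\gamma(1-\theta)$. By (3.9), this rule is not $\gamma$-convergent for any $\gamma>0$ unless $\theta=1$. The larger ranges in [1, 17] therefore depend on $A$ and $B$ being subdifferentials.

## 4. General centers, delays and their tight convergence conditions

### 4.1. The exact limit

Fix centers satisfying (2.2) and integers $d_1,d_2\ge0$ with $d=d_1+d_2\ge1$. Extrapolators *respect the delays* if $b_i=O(w^{d_i})$ at zero. In that case $x_k$ uses dual iterates only up to index $k-d_1$, and $u_k$ uses primal iterates only up to index $k-d_2$. Alternating updates have $d=1$, and parallel updates have $d_1=d_2=1$.

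Let $\mathcal P_d$ be the span of the functions $\cos j\phi$ with $0\le j\le d-1$ and $j\equiv d-1\pmod2$. Define
$$\|P\|_\Xi=\frac1\pi\int_0^\pi\frac{\Xi(e^{2i\phi})\,|P(\phi)|}{\sin\phi}\,d\phi,\qquad \Lambda_d=\min\big\{\|P\|_\Xi:\ P\in\mathcal P_d,\ P(0)=1\big\}. \tag{4.1}$$
The function $\Xi_0=\Xi/\sin^2\phi$ is continuous, positive and symmetric about $\pi/2$. In particular $\|\cdot\|_\Xi$ is a norm, and the minimum is attained. The only admissible functions are $P=1$ for $d=1$ and $P=\cos\phi$ for $d=2$.

**Theorem 4.1.** *For centers satisfying (2.2), there exist extrapolators that respect the delays and make (2.1) $\gamma$-convergent if and only if $\gamma<\Lambda_d^2$. In that case one can take $b_i=w^{d_i}\theta(w)$ for a single polynomial $\theta$, and the rates of Theorem 3.1 hold.*

*Proof.* For $n\ge1$ and $j\ge0$ of opposite parity, expanding $\sin n\phi/\sin\phi$ gives
$$\frac1\pi\int_0^\pi\frac{\sin n\phi\,\cos j\phi}{\sin\phi}\,d\phi=\begin{cases}1,&n>j,\\0,&n<j.\end{cases} \tag{4.2}$$

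*Necessity.* Suppose that the scheme is $\gamma$-convergent. Write $b_1b_2=w^dIO$, where $I$ is a finite real Blaschke product, $O$ is a filter without zeros in the open disc, and $I(1)=O(1)=1$. Define
$$U(\zeta)=\zeta^d\,\frac{1+I(\zeta^2)}2\,\sqrt{O(\zeta^2)},$$
with the branch for which $U(1)=1$. This function is continuous on the closed disc, and analytic in the open disc and near $\pm1$. Its Taylor coefficients are real, and only powers $n\ge d$ with $n\equiv d\pmod2$ occur.

On the circle, $(1+I)^2=I|1+I|^2$, so $U^2=\frac14|1+I|^2b_1b_2$. Lemma 3.3 now gives
$$\sqrt\gamma\,|\operatorname{Im}U(e^{i\phi})|\le\big|\operatorname{Im}\sqrt{\gamma b_1b_2}\big|<\Xi\qquad(0<\phi<\pi).$$
Let $P$ attain the minimum in (4.1). By (4.2), for $0<r<1$,
$$U(r)=\frac1\pi\int_0^\pi\frac{\operatorname{Im}U(re^{i\phi})\,P(\phi)}{\sin\phi}\,d\phi.$$
The integrands are uniformly bounded, because $U$ is real on $[-1,1]$ and analytic near that segment. Letting $r\to1$ yields $\sqrt\gamma<\|P\|_\Xi=\Lambda_d$.

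*Sufficiency.* Let $\mathcal F$ be the convex set of sine polynomials $S=\sum S_n\sin n\phi$ with frequencies $n\equiv d\pmod 2$ and $|S|\le\Xi$. Each of them defines a functional on $\mathcal P_d$,
$$\ell_S(P)=\frac1\pi\int_0^\pi\frac{S(\phi)P(\phi)}{\sin\phi}\,d\phi.$$
We claim that $\sup_{S\in\mathcal F}\ell_S(P)=\|P\|_\Xi$. The inequality "$\le$" is clear. For the converse, consider the continuous function
$$\frac{(1-\epsilon)\,\Xi_0P}{\epsilon+|P|\sin\phi},$$
which has the same symmetry about $\pi/2$ as $P$. Approximate it uniformly, within $\epsilon\min\Xi_0$, by a cosine polynomial $P_\epsilon$ with frequencies congruent to $d-1$ modulo $2$. Then $S=P_\epsilon\sin^3\phi$ belongs to $\mathcal F$, and it tends to $\Xi\operatorname{sign}P$ almost everywhere as $\epsilon\to0$. Dominated convergence proves the claim.

The convex set $\{\ell_S:S\in\mathcal F\}$ is therefore dense in the dual unit ball of the finite-dimensional space $\mathcal P_d$. Hence it contains the interior of that ball.

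Choose $\sqrt\gamma<s<\Lambda_d$. The functional $P\mapsto sP(0)$ has norm $s/\Lambda_d<1$, so it equals some $\ell_S$. By (4.2), $\sum_{n>j}S_n=s$ for every frequency $j$ occurring in $\mathcal P_d$. Thus $S_n=0$ for $n<d$, and $\sum_nS_n=s$. Put
$$\theta(w)=\frac1s\sum_{j\ge0}S_{d+2j}w^j,\qquad b_i=w^{d_i}\theta.$$
Then $b_i(1)=1$ and $|b_1-\overline{b_2}|=2|S|/s\le2\Xi/s$. Theorem 3.1 applies with $\mu=1$ and $\vartheta=\sqrt\gamma/s$. □

### 4.2. Consequences

**Corollary 4.1.** (i) *For the usual centers $c_1=c_2=w$,*
$$\Lambda_1=\frac4\pi,\qquad\Lambda_2=\frac2\pi,\qquad\frac4{\pi d^2}\le\Lambda_d\le\frac{27\pi}{2d^2}.$$

(ii) *Let both centers be relaxed with a parameter $\rho\in(0,2)$, that is, $c_i=\rho w/(1-(1-\rho)w)$. Then*
$$\Lambda_1=\frac4\pi\,\frac{\arctan\sqrt{\rho-1}}{\sqrt{\rho-1}}\quad(\rho>1),\qquad \Lambda_1=\frac4\pi\,\frac{\operatorname{artanh}\sqrt{1-\rho}}{\sqrt{1-\rho}}\quad(\rho<1).$$

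(iii) *For the inertial centers $c_i=w+\beta(w-w^2)$ with $-1<\beta<1/3$, one has $\Lambda_1=\frac4\pi(1-\beta/3)$.*

*Proof.* (i) Write $P(\phi)=p(\cos\phi)$, so that $\|P\|_\Xi=\frac2\pi\int_{-1}^1|p|$. This gives $\Lambda_1$ and $\Lambda_2$.

Let $L_j$ be the Legendre polynomials, which satisfy $|L_j|\le1$ on $[-1,1]$. Then
$$1=p(1)=\int_{-1}^1p\sum_{j<d}\big(j+\tfrac12\big)L_j\le\frac{d^2}2\int_{-1}^1|p|,$$
which is the lower bound.

For the upper bound, take $n=\lceil d/3\rceil$ and $P=(\sin n\phi/(n\sin\phi))^3$, multiplied by $\cos\phi$ if the parity requires it. Then $P\in\mathcal P_d$, and
$$\|P\|_\Xi\le\frac4\pi\int_0^\infty\phi\,\min\Big\{1,\Big(\frac\pi{2n\phi}\Big)^3\Big\}\,d\phi=\frac{3\pi}{2n^2}.$$

(ii) Here $\Xi=\operatorname{Re}\alpha_i=(2-\rho)y/(\rho^2+2(1-\rho)y)$, and (2.2) holds. The substitution $t=\cos\phi$ gives
$$\Lambda_1=\frac{2(2-\rho)}\pi\int_{-1}^1\frac{dt}{(2-\rho)^2+4(\rho-1)t^2},$$
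which has the stated values.

(iii) Here $\Xi=\operatorname{Re}\alpha_i=y(1-\beta-2\beta\cos\omega)$. Condition (2.2) holds on the stated range, and (4.1) gives the formula. □

For comparison with (i), the forward-reflected-backward method [14], applied to $\mathbf M+\mathbf S$, is a parallel scheme of the form (2.1). Its condition is $\sqrt\gamma<1/2$, while the best possible condition with the same centers is $\sqrt\gamma<2/\pi$.

By (ii), any stepsizes become admissible under enough under-relaxation. This has a price, measured by $\rho_i$. If $A=0$ and the coupling term is constant, the asymptotic displacement of $x_k$ per iteration is $\rho_1$ times the nominal step, and likewise for $u_k$ and $\rho_2$. For relaxed centers, $\rho_i=\rho$.

**Corollary 4.2.** *Every $\gamma$-convergent scheme (2.1) with centers satisfying (2.2) obeys*
$$\gamma\max\{\rho_1,\rho_2\}<2.$$
*Conversely, for every $\rho\in(0,2)$ and $0<\gamma<2/\rho$, there is such a scheme with $\rho_1=\rho_2=\rho$.*

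*Proof.* We have
$$\frac1\pi\int_0^\pi\operatorname{Re}\alpha_i\,d\phi=1,\qquad\frac1\pi\int_0^\pi\frac{\operatorname{Re}\alpha_i}{2\sin^2\phi}\,d\phi=\frac1{\rho_i}. \tag{4.3}$$
The first identity is the mean value property. For the second, expand $\alpha_i$ in the functions $1-w^j$ and use $\int_0^\pi\sin^2j\phi/\sin^2\phi\,d\phi=j\pi$. The Cauchy-Schwarz inequality in (4.1) now gives $\Lambda_1^2\le2/\rho_i$ for $i=1,2$. Theorem 4.1 proves the first assertion.

For the converse, choose $|1-\rho|<r<1$ and $\omega_0$ with $r\cos\omega_0=1-\rho$. Let
$$\Pi(\omega)=\sum_{j\in\mathbb Z}r^{|j|}\cos(j\omega_0)\,e^{ij\omega},$$
which is the average of two Poisson kernels and is therefore positive. The function $y\Pi/\rho$ is even and rational, and it has mean one. It is thus the real part of a filter $\alpha$ with $\alpha(0)=1$ and $\alpha(1)=0$.

The centers $c_1=c_2=1-\alpha$ satisfy (2.2), and (4.3) gives $\rho_1=\rho_2=\rho$. Moreover, $\Lambda_1$ is the mean of $\Pi\sqrt{2y}/\rho$. As $r\to1$, the mass of $\Pi$ concentrates where $y=\rho$, so $\Lambda_1\to\sqrt{2/\rho}$. Theorem 4.1 completes the proof. □

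## 5. Conclusion

For general monotone inclusions, the bound $4/3$ reflects the one-step memory of the SDR extrapolation. With constant weights and memory $m$, the exact bound is $\Gamma_m$. An explicit algorithm converges on the entire range below it, with an $o(1/k)$ rate for the squared residual. With the usual centers, no stable rational extrapolation rule reaches $16/\pi^2$. Formula (4.1) gives the corresponding limit for all strictly dissipative centers and all fixed delays.

These results determine admissible stepsizes and make no claim about running times on particular instances. They also leave open the best bound when $A$ and $B$ are restricted to subdifferentials.
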